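# Frequency polygons for mixing random fields: a short derivation of the optimal bin width

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Carbon's theorem on the optimal bin width and the integrated mean squared error (IMSE) of the frequency polygon. The data form a strictly stationary field on $\mathbb Z^N$ with uniformly bounded conditional densities and mixing rate $O(t^{-\rho})$. The proof treats all bins at once. It needs only $\rho>N$, in place of $\rho>2N+3/2$, and a marginal density with $f''\in L^2$. When $f'''\in L^2$ it also gives an explicit remainder. For $\rho>2N$, a Lipschitz density, and suitable conditions on the bin width and on the size factor in the mixing bound, the same lemma gives uniform rates of convergence on the whole line without coupling.

**Keywords:** frequency polygon, strong mixing, random field, bin width.

**Resumen**

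Damos una demostración breve del teorema de Carbon sobre el ancho óptimo de clase y el IMSE del polígono de frecuencias. Suponemos un campo estrictamente estacionario en $\mathbb Z^N$, densidades condicionales uniformemente acotadas, tasa de mezcla $O(t^{-\rho})$ con $\rho>N$, y $f''\in L^2$. Con $\rho>2N$, densidad lipschitziana y condiciones adicionales sobre el ancho de clase y la mezcla, obtenemos también tasas de convergencia uniforme.

**Palabras clave:** polígono de frecuencias, mezcla fuerte, campo aleatorio, ancho de clase.

## 1 Introduction

The aim of this paper is to show, by a short argument, why weak spatial dependence does not change the best bin width of a frequency polygon.

Let $\{X_{\mathbf i}:\mathbf i\in\mathbb Z^N\}$ be a strictly stationary real random field with marginal density $f$. For a finite set $S$ of sites, let $|S|$ be its cardinality and $\mathcal B(S)=\sigma(X_{\mathbf i}:\mathbf i\in S)$. Write $\alpha(\mathcal A,\mathcal B)=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\mathcal A,\ B\in\mathcal B\}$. Our standing hypothesis is

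$$\alpha(\mathcal B(S),\mathcal B(S'))\le h(|S|,|S'|)\,\varphi(\operatorname{dist}(S,S')),\qquad \varphi(t)=O(t^{-\rho}). \tag{1}$$

Here the distance is Euclidean, $\varphi$ is nonincreasing, and $h$ is positive and nondecreasing in each argument. Only in Sections 5 and 6 do we require one of the bounds

$$h(m,m')\le\min(m,m'), \tag{2}$$

$$h(m,m')\le C(m+m'+1)^\kappa\quad\text{for some }\kappa\ge1. \tag{3}$$

The field is observed on $\Lambda_{\mathbf n}=\prod_{l=1}^N\{1,\dots,n_l\}$, which has $\hat n=n_1\cdots n_N\ge2$ sites. The index $\mathbf n$ runs through any fixed infinite set, limits refer to $\hat n\to\infty$, and the bin width $b=b_{\mathbf n}\in(0,1]$ tends to zero.

Scott (1985) found the optimal bin width and the corresponding IMSE for independent data. Carbon, Garel and Tran (1997) treated mixing sequences. The main theorem of Carbon (2007, Theorem 3.1) extends the result to fields with bounded conditional densities and $\rho>2N+3/2$. Its proof bounds three families of covariances in each bin, using Davydov's inequality and a cutoff with an auxiliary exponent. It then adds over the bins by Riemann sums, a step that requires $f^{1/2}$ and $f'f^{-1/2}$ to be integrable. Lejeune (2007) also works bin by bin, for sampled processes. El Machkouri (2013) obtains the pointwise variance for fields under a condition that holds when $\rho>2N$.

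We integrate first. One number then remains for each lag, and Lemma 2.1 bounds it by the mixing coefficient, regardless of the number of bins. The bias reduces to a computation for one parabola. Davydov's inequality, the pointwise variance formula and the Riemann sums are not needed, and neither are the conditions on $f^{1/2}$.

The closest earlier method is that of Rio (1993; 2017, Chapter 1). He bounds the integrated variance of kernel and projection estimators for sequences with summable mixing coefficients. The idea of summing before using the mixing condition, and the use of random signs for this purpose, come from his work. We use the signs to bound a supremum of conditional expectations, a form that serves for both the IMSE and the uniform error. The view of the polygon as a triangular kernel estimator of rounded data is well known; see Jones (1989). Our bias argument is a local polynomial comparison in the manner of Bramble and Hilbert (1970). Section 5 uses the blocks of Tran (1990) and an exponential supermartingale of the kind used by Freedman (1975).

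Section 2 contains the notation and the lemma. Section 3 proves the main theorem. The remaining sections, which that proof does not use, recover Carbon's other results: the pointwise variance in Section 4, and the uniform rates in probability and almost surely in Sections 5 and 6.

Constants $C$ may change from line to line and never depend on $\mathbf n$, $b$ or the bin. For functions, $\|\cdot\|$ and $\|\cdot\|_J$ are the norms of $L^2(\mathbb R)$ and $L^2(J)$. For a site, $|\mathbf i|$ is the Euclidean norm.

## 2 Preliminaries

Let $I_k=[(k-1)b,kb)$ for $k\in\mathbb Z$, and put $Y_{\mathbf i,k}=\mathbf 1\{X_{\mathbf i}\in I_k\}$ and $p_k=EY_{\mathbf i,k}$. The triangular densities $K_k(x)=b^{-1}(1-|x/b-k+\tfrac12|)_+$ satisfy

$$\int K_k=1,\qquad \|K_k\|^2=\frac2{3b},\qquad \sum_kK_k=\frac1b. \tag{4}$$

The frequency polygon, which interpolates the histogram linearly between the midpoints of the bins, is

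$$f_{\mathbf n}=\frac1{\hat n}\sum_{\mathbf i\in\Lambda_{\mathbf n}}Z_{\mathbf i},\qquad Z_{\mathbf i}=\sum_kY_{\mathbf i,k}K_k .$$

Each $Z_{\mathbf i}$ is one of the $K_k$. The mean of $f_{\mathbf n}$ is $Tf$, where $Tg=\sum_k(\int_{I_k}g)K_k$. For $x$ in $J_k=[(k-\frac12)b,(k+\frac12)b)$ and $u=x/b-k$,

$$Tg(x)=\Big(\frac12-u\Big)\frac1b\int_{I_k}g+\Big(\frac12+u\Big)\frac1b\int_{I_{k+1}}g. \tag{5}$$

Thus $Tg(x)$ is a weighted average of $g$ over $J_k^*=I_k\cup I_{k+1}$, and $T$ fixes affine functions.

**Assumption 1.** For $\mathbf i\ne\mathbf j$, the conditional density of $X_{\mathbf j}$ given $X_{\mathbf i}$ exists and is bounded by a constant $M$ that does not depend on $\mathbf i,\mathbf j$.

Under this assumption, $P(X_{\mathbf j}\in I_k\mid X_{\mathbf i})$ and $p_k$ both lie in $[0,Mb]$. Hence $Tf$ is a density bounded by $M$, and $\|Tf\|^2\le M$.

The only result on mixing that we quote is the inequality of Ibragimov (1962): if $U$ and $V$ are bounded and measurable with respect to $\mathcal A$ and $\mathcal B$ respectively, then

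$$|\operatorname{cov}(U,V)|\le4\,\alpha(\mathcal A,\mathcal B)\,\|U\|_\infty\|V\|_\infty. \tag{6}$$

We also note that, for $\rho>N$ and $0<s\le1$,

$$\sum_{\mathbf i\ne\mathbf 0}\min(s,|\mathbf i|^{-\rho})\le C\int_0^\infty\min(s,t^{-\rho})\,t^{N-1}dt\le Cs^{1-N/\rho}. \tag{7}$$

**Lemma 2.1** *Let $V_k$, $k\in\mathbb Z$, be $\mathcal B$-measurable, with $\sum_k|V_k|\le c$ for a constant $c$. Then*

$$E\sup_k|E(V_k\mid\mathcal A)-EV_k|\le4c\,\alpha(\mathcal A,\mathcal B).$$

**Proof.** By monotone convergence we may restrict $k$ to a finite set. Put $D_k=E(V_k\mid\mathcal A)-EV_k$. For a fixed vector $\epsilon$ of signs, put $D(\epsilon)=\sum_k\epsilon_kD_k$. By (6),

$$E|D(\epsilon)|=\operatorname{cov}\Big(\operatorname{sign}D(\epsilon),\sum_k\epsilon_kV_k\Big)\le4c\,\alpha(\mathcal A,\mathcal B).$$

Now $D_k$ is the average of $\epsilon_kD(\epsilon)$ over all $\epsilon$. So $\max_k|D_k|$ is at most the average of $|D(\epsilon)|$, and it remains to take expectations. ∎

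## 3 Integrated mean squared error and the best bin width

The criterion is

$$\mathrm{IMSE}(b)=E\|f_{\mathbf n}-f\|^2=\int\operatorname{var}f_{\mathbf n}(x)\,dx+\|Tf-f\|^2 .$$

We evaluate the two terms in turn.

**Lemma 3.1** *If Assumption 1 holds and $\rho>N$, then*

$$\Big|\int\operatorname{var}f_{\mathbf n}(x)\,dx-\frac2{3\hat nb}\Big|\le C\,\hat n^{-1}b^{-N/\rho}.$$

**Proof.** By stationarity, the integral equals $\hat n^{-2}\sum_{\mathbf i,\mathbf j\in\Lambda_{\mathbf n}}\gamma_{\mathbf j-\mathbf i}$, where $\gamma_{\mathbf i}=E\int Z_{\mathbf 0}(Z_{\mathbf i}-Tf)$. By (4), $\gamma_{\mathbf 0}=2/(3b)-\|Tf\|^2$, which is within $M$ of $2/(3b)$.

For $\mathbf i\ne\mathbf 0$, put $D_k=E(Y_{\mathbf i,k}\mid X_{\mathbf 0})-p_k$. Conditioning on $X_{\mathbf 0}$ and using (4), we get

$$|\gamma_{\mathbf i}|=\Big|E\int Z_{\mathbf 0}\sum_kD_kK_k\Big|\le\frac1b\,E\sup_k|D_k|\le\frac Cb\min(b,|\mathbf i|^{-\rho}).$$

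In the last step, the first bound is Assumption 1. The second is Lemma 2.1 together with (1), since $\sum_kY_{\mathbf i,k}=1$. By (7), $\sum_{\mathbf i\ne\mathbf 0}|\gamma_{\mathbf i}|\le Cb^{-N/\rho}$. ∎

**Assumption 2.** The density $f$ is differentiable, $f'$ is locally absolutely continuous, and $f''\in L^2$.

Write $R_2(f)=\|f''\|^2$. This is positive, since no density is affine. Put

$$\omega(t)=\sup_{|s|\le t}\|f''(\cdot+s)-f''\|.$$

The function $\omega$ is bounded, and $\omega(t)\to0$ as $t\to0$ by continuity of translation in $L^2$. If $f''$ is locally absolutely continuous and $f'''\in L^2$, then $\omega(t)\le t\|f'''\|$.

**Lemma 3.2** *Let $c_0=(49/2880)^{1/2}$. If Assumption 2 holds, then*

$$\big|\,\|Tf-f\|-c_0b^2\|f''\|\,\big|\le6b^2\omega(2b).$$

**Proof.** Fix $k$. Let $a$ be the mean of $f''$ on $J_k^*$, and set

$$e_k=\|f''-a\|_{J_k^*},\qquad Q(x)=f(kb)+f'(kb)(x-kb)+\tfrac a2(x-kb)^2 .$$

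By (5), $TQ-Q=ab^2(\frac16-\frac{u^2}2)$ on $J_k$. Since

$$\int_{-1/2}^{1/2}\Big(\frac16-\frac{u^2}2\Big)^2du=\frac1{36}-\frac1{72}+\frac1{320}=c_0^2,$$

we have $\|TQ-Q\|_{J_k}=c_0b^2\|a\|_{J_k}$.

Taylor's formula and the Cauchy–Schwarz inequality give $|f-Q|\le b^{3/2}e_k$ on $J_k^*$. By (5), the same bound holds for $|T(f-Q)|$ on $J_k$. Therefore

$$\big|\,\|Tf-f\|_{J_k}-c_0b^2\|f''\|_{J_k}\big|\le(2+c_0)b^2e_k\le3b^2e_k .$$

Each point lies in two of the $J_k^*$, so Jensen's inequality gives

$$\sum_ke_k^2\le\sum_k\frac1{2b}\int_{J_k^*}\int_{-2b}^{2b}\big(f''(x+s)-f''(x)\big)^2ds\,dx\le4\,\omega(2b)^2 .$$

The triangle inequality in $\ell^2$ completes the proof. ∎

**Theorem 3.1** *Suppose that Assumptions 1 and 2 hold and that $\rho>N$. Then the bin width*

$$b^*=2\Big(\frac{15}{49R_2(f)}\Big)^{1/5}\hat n^{-1/5}$$

*asymptotically minimizes the IMSE. That is, for every choice $b\to0$, the ratio $\mathrm{IMSE}(b)/\mathrm{IMSE}(b^*)$ has lower limit at least $1$, and it tends to $1$ if and only if $b/b^*\to1$. Moreover,*

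$$\mathrm{IMSE}(b^*)=\frac5{12}\Big(\frac{49R_2(f)}{15}\Big)^{1/5}\hat n^{-4/5}+r_{\mathbf n},\qquad r_{\mathbf n}=o(\hat n^{-4/5}).$$

*If also $f''$ is locally absolutely continuous and $f'''\in L^2$, then $r_{\mathbf n}=O\big(\hat n^{-1}(b^*)^{-N/\rho}\big)$.*

**Proof.** Lemmas 3.1 and 3.2 give

$$\mathrm{IMSE}(b)=A(b)+O\big(\hat n^{-1}b^{-N/\rho}+b^4\omega(2b)\big),\qquad A(b)=\frac2{3\hat nb}+\frac{49}{2880}R_2(f)\,b^4 .$$

The error is $o(A(b))$, because $N/\rho<1$ and $\omega(2b)\to0$. Substitution shows that $A(b^*)$ is the stated leading term and that

$$A(sb^*)=A(b^*)\,\frac{4s^{-1}+s^4}5 .$$

The last factor has its unique minimum, equal to $1$, at $s=1$, and it tends to infinity as $s\to0$ or $s\to\infty$. This proves all but the last assertion. For that one, note that $b^4\omega(2b)=O(b^5)=O(\hat n^{-1})$ at $b=b^*$. ∎

**Remark 3.1.** The hypotheses of Carbon (2007, Theorem 3.1) imply all of those above, including the one on $f'''$. His variance estimate (Lemmas 3.2 and 3.4 there) leaves an error $O(\hat n^{-1}b^{-1+\varepsilon})$ with $\varepsilon<1/4$. Ours is smaller, since $N/\rho<1/2$ in his range of $\rho$. The version without a third derivative, outlined in his Remark 3.1, is also covered.

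For independent data the remainder is $O(\hat n^{-1})$ (Scott, 1985). The next example, which is not used elsewhere, shows that this order can fail under Carbon's hypotheses, even with geometric mixing.

**Example 3.1.** Let $N=1$ and let $f$ be the standard normal density. For each $\ell$, partition $\mathbb R$ into $m_\ell=\lceil2^\ell\ell^{-3}\rceil$ intervals of equal probability. Split $\mathbb Z$ into runs by cutting each edge independently with probability $1/2$. Independently for each run, of length $\ell$ say, choose one of the $m_\ell$ intervals uniformly. Draw the observations of the run independently from $g_\ell$, the density $f$ conditioned on the chosen interval.

The marginal density is $Eg_\ell=f$. The run containing $0$ has length $\ell$ with probability $\pi_\ell=\ell2^{-\ell-1}$, so Assumption 1 holds with $M=(\sup f)\sum_\ell\pi_\ell m_\ell<\infty$.

To check mixing, generate the process from independent inputs attached to the sites, choosing the interval of each run at its first site. Outside an event of probability $O(2^{-t/2})$, the variable $X_i$ equals a function of the inputs at distance less than $t/2$ from $i$. Hence (1) holds for every $\rho$, with $h(m,m')=m+m'$ and $\varphi(t)=C2^{-t/2}$.

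For $i\ne0$, let $\pi_{\ell,i}$ be the probability that $0$ and $i$ lie in a common run of length $\ell$. Then

$$\gamma_i=\sum_\ell\pi_{\ell,i}\big(E\|Tg_\ell\|^2-\|Tf\|^2\big).$$

Each bracket is nonnegative by Jensen's inequality. It tends to $(m_\ell-1)\|f\|^2$ as $b\to0$, because $Tg\to g$ in $L^2$ for every $g\in L^2$. By Fatou's lemma,

$$\liminf\sum_{0<|i|<n}\Big(1-\frac{|i|}n\Big)\gamma_i\ \ge\ \|f\|^2\sum_\ell\pi_\ell(\ell-1)(m_\ell-1)=\infty .$$

At $b=b^*$ the sum on the left equals $nr_n+O(1)$. Thus $nr_n\to\infty$.

## 4 Pointwise variance of $f_{\mathbf n}$

The covariance bounds in this section are those of El Machkouri (2013, proof of Proposition 1).

**Lemma 4.1** *Suppose that Assumption 1 holds and $\rho>2N$. Let $g:\mathbb R\to[0,1]$ be measurable and vanish outside some $J_k^*$. For every finite set $S$ of sites,*

$$\Big|\operatorname{var}\sum_{\mathbf i\in S}g(X_{\mathbf i})-|S|\,E[g(X_{\mathbf 0})^2]\Big|\le C|S|\,b^{2-2N/\rho},$$

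*with $C$ independent of $g$ and $S$. In particular, the variance is at most $C|S|b$.*

**Proof.** For $\mathbf i\ne\mathbf 0$, both $(Eg(X_{\mathbf 0}))^2$ and $E[g(X_{\mathbf 0})g(X_{\mathbf i})]$ lie in $[0,4M^2b^2]$. With (6), this bounds the absolute covariance at lag $\mathbf i$ by $C\min(b^2,|\mathbf i|^{-\rho})$. Apply (7) with $s=b^2$. The last assertion follows from $E[g(X_{\mathbf 0})^2]\le2Mb$. ∎

**Assumption 2\*.** The density $f$ is Lipschitz on $\mathbb R$.

**Theorem 4.1** *Suppose that Assumptions 1 and 2\* hold and $\rho>2N$. Then, uniformly in $k$ and $x\in J_k$, with $u=x/b-k$,*

$$\hat nb\operatorname{var}f_{\mathbf n}(x)-\big(\tfrac12+2u^2\big)f(x)\to0 .$$

**Proof.** Take $g=(\frac12-u)\mathbf 1_{I_k}+(\frac12+u)\mathbf 1_{I_{k+1}}$, so that $\hat nb\,f_{\mathbf n}(x)=\sum_{\mathbf i\in\Lambda_{\mathbf n}}g(X_{\mathbf i})$. We have

$$E[g(X_{\mathbf 0})^2]=(\tfrac12-u)^2p_k+(\tfrac12+u)^2p_{k+1}=(\tfrac12+2u^2)\,bf(x)+O(b^2).$$

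Lemma 4.1 gives the result, since $b^{1-2N/\rho}\to0$. ∎

## 5 Uniform convergence of the frequency polygon

Take $H=\delta^{-1}$ if (2) is assumed and $H=\hat n^\kappa$ if (3) is assumed, where

$$\delta=\Big(\frac{\log\hat n}{\hat nb}\Big)^{1/2}.$$

Define $\Psi_{\mathbf n}=\max(b,\delta)$ and $\beta_{\mathbf n}=Hb^{-1}\delta^{\rho/N-1}$.

**Lemma 5.1** *Suppose that Assumption 1 holds, that $\rho>2N$, and that (2) or (3) holds. There is a constant $C$ such that*

$$P\Big(\sup_{x\in\mathbb R}|f_{\mathbf n}(x)-Ef_{\mathbf n}(x)|>C\delta\Big)\le C(\hat n^{-2}+\beta_{\mathbf n}).$$

**Proof.** If $\delta>1$, then $\beta_{\mathbf n}\ge1$ and there is nothing to prove. Otherwise let $m=\lfloor\delta^{-1/N}\rfloor\ge\frac12\delta^{-1/N}$. Sort the cubes $m\mathbf j+\{1,\dots,m\}^N$ into $2^N$ classes according to $\mathbf j$ modulo $2$. Distinct cubes of one class are more than $m$ apart.

Fix a class and a sign $\pm$. Let $B_1,\dots,B_r$ be the nonempty intersections of its cubes with $\Lambda_{\mathbf n}$. Let $\mathcal F_j=\mathcal B(B_1\cup\dots\cup B_j)$, with $\mathcal F_0$ trivial, and put

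$$U_{jk}=\pm\delta\sum_{\mathbf i\in B_j}(Y_{\mathbf i,k}-p_k),\qquad V_{jk}=e^{U_{jk}}-1,\qquad W_{jk}=E(V_{jk}\mid\mathcal F_{j-1}).$$

Since $|U_{jk}|\le\delta m^N\le1$, we have $V_{jk}\le U_{jk}+U_{jk}^2$ and

$$\sum_k|V_{jk}|\le2\sum_k|U_{jk}|\le4\delta|B_j|. \tag{8}$$

Set $L_k=\exp\sum_j(U_{jk}-W_{jk})$ and $G=\sum_j\sup_k|W_{jk}-EV_{jk}|$. For every $k$,

$$\sum_jU_{jk}\le\sum_jEV_{jk}+G+\log L_k. \tag{9}$$

By Lemma 4.1, the first term on the right is at most $\sum_jEU_{jk}^2\le C\delta^2\hat nb=C\log\hat n$.

For the second, Lemma 2.1, (8) and (1) give

$$EG\le C\delta\hat nH\varphi(m)\le C\beta_{\mathbf n}\log\hat n .$$

For the third, $E(e^{U_{jk}-W_{jk}}\mid\mathcal F_{j-1})=(1+W_{jk})e^{-W_{jk}}\le1$, so $EL_k\le1$. Consequently

$$E(L_k-1)_+\le E(1-L_k)_+\le E|\log L_k| .$$

By (8), $\sum_kE|\log L_k|\le6\delta\hat n$. Hence $E\sup_kL_k\le1+\sum_kE(L_k-1)_+\le7\hat n$.

By Markov's inequality, $G\le\log\hat n$ and $\sup_kL_k\le\hat n^3$ outside an event of probability at most $C\beta_{\mathbf n}+7\hat n^{-2}$. Off that event, (9) is at most $C\log\hat n$ for all $k$. Take the union of the exceptional events over the $2^N$ classes and both signs. Outside this union, (4) gives

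$$\sup_x|f_{\mathbf n}(x)-Ef_{\mathbf n}(x)|\le\frac1{\hat nb}\sup_k\Big|\sum_{\mathbf i\in\Lambda_{\mathbf n}}(Y_{\mathbf i,k}-p_k)\Big|\le\frac{C\log\hat n}{\hat nb\,\delta}=C\delta .\qquad∎$$

**Theorem 5.1** *Under the hypotheses of Lemma 5.1, if $\beta_{\mathbf n}\to0$, then*

$$\sup_{x\in\mathbb R}|f_{\mathbf n}(x)-Ef_{\mathbf n}(x)|=O(\delta)\quad\text{in probability.}$$

*If Assumption 2\* also holds, then $\sup_{x\in\mathbb R}|f_{\mathbf n}(x)-f(x)|=O(\Psi_{\mathbf n})$ in probability.*

**Proof.** The first assertion follows from Lemma 5.1. For the second, (5) and Assumption 2\* give

$$\sup_x|Tf(x)-f(x)|\le Cb. \tag{10}$$

∎

**Remark 5.1.** This contains Theorems 5.1 and 5.2 of Carbon (2007). Assumption 1 is not repeated in his statements on uniform convergence, but it enters their proofs through his Lemmas 2.3, 3.2 and 5.1. Under (3) his condition is

$$\hat n\,b^{(\rho+3N)/d}(\log\hat n)^{(N-\rho)/d}\to\infty,\qquad d=\rho-(2\kappa+1)N>0 .$$

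Raised to the power $d/(2N)$, it reads $\beta_{\mathbf n}/b\to0$, which is stronger than ours. Under (2) he imposes the same condition with $\kappa=1$, and (2) implies (3) with $\kappa=1$.

**Example 5.1.** Suppose that Assumptions 1 and 2\* and (2) hold, and take $b=(\hat n^{-1}\log\hat n)^{1/3}$. Then $\Psi_{\mathbf n}=\delta=b$ and $\beta_{\mathbf n}=b^{\rho/N-3}$. The rate $(\hat n^{-1}\log\hat n)^{1/3}$ therefore holds in probability for $\rho>3N$. Carbon's condition requires $\rho>6N$.

## 6 Almost sure rate of convergence of $f_{\mathbf n}$

**Theorem 6.1** *Suppose that the hypotheses of Lemma 5.1 and Assumption 2\* hold. If $\sum_{\mathbf n}\beta_{\mathbf n}<\infty$, then*

$$\sup_{x\in\mathbb R}|f_{\mathbf n}(x)-f(x)|=O(\Psi_{\mathbf n})\quad\text{a.s.}$$

**Proof.** Since $\sum_{\mathbf n}\hat n^{-2}\le(\pi^2/6)^N$, the probabilities in Lemma 5.1 are summable. Apply the Borel–Cantelli lemma and (10). ∎

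**Remark 6.1.** Let $g(\mathbf n)=\prod_l(\log n_l)(\log\log n_l)^{1+\varepsilon}$ with $\varepsilon>0$. Rewritten as in Remark 5.1, the conditions of Carbon (2007, Theorem 6.1) say that $\hat n\,g(\mathbf n)\beta_{\mathbf n}/b\to0$, again with $\kappa=1$ in case (2). The series $\sum1/(\hat n\,g(\mathbf n))$ over indices with all $n_l\ge3$ converges. So these conditions imply $\sum_{\mathbf n}\beta_{\mathbf n}<\infty$, and his theorem follows.
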